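# Compressed Side Information for Latent MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that serves many types of users often has only a coarse description of the current one. In a Latent Markov Decision Process (LMDP) with $M$ hidden contexts, such a description is a hint drawn at the start of the episode. Kwon et al. (2023) showed that a hint makes learning polynomial if its emission matrix has robust full column rank, which requires at least $M$ symbols. What is a hint with fewer symbols worth? We show that it divides the exponent of the sample complexity. Suppose the hint is only required to recognize beliefs concentrated on $k$ contexts. Then, for arbitrary dynamics, $(2MSAH)^{\tilde O(M/k)}\log|\Theta|/\epsilon^2$ episodes suffice over a model class $\Theta$, where $\tilde O$ hides powers of $\log(eM/k)$. A random hint with $r$ symbols attains the exponent $\tilde O(M/r)$, and no hint with $r$ symbols attains an exponent below $M/r-1$. In particular, any constant fraction of $M$ symbols is enough for polynomial sample complexity, and $o(M)$ symbols never are.

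## 1 Introduction

In dialogue, recommendation and medical treatment, the outcome of an action depends on a hidden type that stays fixed during the interaction. An LMDP models this by drawing one of $M$ MDPs in each episode. Without further structure, learning requires a number of episodes exponential in $M$ (Kwon et al., 2021), and the general upper bound has exponent $O(M)$ (Kwon et al., 2024).

Kwon et al. (2023) introduced the LMDP-$\Psi$, in which the agent first sees *prospective side information*, or a *hint*. They obtained polynomial sample complexity when the law of the hint determines the belief over contexts. This condition fails whenever there are fewer symbols than contexts. To our knowledge, the best available exponent then returns to $O(M)$.

We ask what happens between these extremes. Dimension counting suggests that $r$ symbols remove $r$ unknowns and leave an exponent of about $M-r$. We show that for a random hint the answer is $M/r$, up to logarithms, even when the dynamics are chosen adversarially after the emission matrix.

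| | Full-rank hint | **Hint revealing $k$ contexts** | No assumption |
|---|---|---|---|
| Upper bound | $O(1)$ | $O\big(\tfrac Mk\log^{31}\tfrac{eM}{k}\big)$ | $O(M)$ |
| Lower bound | $\Omega(1)$ | $\Omega\big(\tfrac Mk/\log\tfrac{eM}{k}\big)$ | $\Omega(M)$ |

**Table 1.** Exponent of the number of actions in the sample complexity. The middle column is new.

**Our Contributions.** We relax the revealing condition so that it concerns only beliefs concentrated on $k$ contexts. Under this condition we give a learner with exponent $\tilde O(M/k)$, rate $\epsilon^{-2}$ and regret of order $K^{2/3}$ (Theorem 4.2). It needs no separation, reachability or genericity of the dynamics, and it does not know the emission matrix. We also prove a lower bound that applies to every emission matrix (Theorem 4.1). Together, these results determine the exponent up to powers of $\log(eM/k)$.

## 2 Preliminaries

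**Definition 2.1 (LMDP-$\Psi$).** There are $S$ states, $A$ actions, a horizon $H$, and finite sets $\mathcal O$ of observations and $\mathcal I$ of hints. A model is a tuple $\theta=(\mathbb I,\{p_m,\mathbb T_m\}_{m=1}^M)$. Each episode draws a hidden context $m\sim p$ and shows a hint $\iota\sim\mathbb I(\cdot,m)$. At step $t$, action $a_t$ produces $(o_t,s_{t+1})\sim\mathbb T_m(\cdot\mid t,s_t,a_t)$. The reward is a known function of $o_t$ with values in $[-1,1]$.

The states $s_1$ and $s_{H+1}$ are fixed dummy states. The true model $\theta^*$ lies in a known finite class $\Theta$. Policies in $\Pi$ may use the hint and the entire history, while *blind* policies ignore the hint. The goal is a near-optimal policy in $\Pi$. For a trajectory $\tau$ we write $\mathbb P^\pi_\theta(\iota,\tau)=\pi(\tau\mid\iota)\,\mathbb P_\theta(\iota,\tau)$, where $\pi(\tau\mid\iota)$ is the product of the action probabilities.

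**Compressed Side Information.** Fix $k\in[M]$ and $\gamma,\alpha\in(0,1]$.

**Assumption 1 ($(k,\gamma,\alpha)$-revealing).** If $v_1,v_2\in\Delta([M])$ have disjoint supports and $v_1$ puts mass at least $1-\gamma$ on some $k$ contexts, then $d_{\rm TV}(\mathbb Iv_1,\mathbb Iv_2)\ge\alpha$.

For $k=M$ this is the assumption of Kwon et al. (2023). For smaller $k$ it is a robust form of neighborliness (Donoho and Tanner, 2005), and it allows $\mathbb I$ to have a large kernel. The abstract and Table 1 treat $\gamma$ and $\alpha$ as constants.

**Notation.** Products of vectors in $\mathbb R^M$ are entrywise, and $g_T=\prod_{t\in T}g_t$. The negative part of $x$ is $x^-$. We write ${\rm tail}_k(x)$ for the $\ell_1$ norm of $x$ after deleting its $k$ entries of largest magnitude. With $L_0$ a sufficiently large absolute integer, set
$$L=\max\Big\{L_0,\Big\lceil\log_2\frac{M}{k\gamma}\Big\rceil\Big\},\qquad d=\min\Big\{M,\Big\lceil \frac{L^{31}M}{k}\Big\rceil\Big\},\qquad \Xi=2MSAH .$$

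## 3 Related Work

The closest works are Kwon et al. (2023), for full-rank hints, and Kwon et al. (2024), for general LMDPs. From the former we take the principle of exploring with blind policies. From the latter we take the idea of concatenating a few policy segments. Their number of segments is linear in $M$, as is the degree in related moment arguments (Chen and Moitra, 2019; Gordon and Schulman, 2021). Chen et al. (2024) avoid exponential dependence on $M$ through separation of the dynamics.

In multi-view mixtures, $O(M/k)$ views identify the model if *every* view has robust Kruskal rank $k$ (Bhaskara et al., 2014). Sharan et al. (2017) learn overcomplete hidden Markov models with random emissions under conditions on the transitions. Here only one view, the hint, satisfies any condition.

Our proofs use maximum-volume bases (Goreinov and Tyrtyshnikov, 2001; Awerbuch and Kleinberg, 2008) and isotropic scaling (Kempf and Ness, 1979; Forster, 2002). The learner combines certificates from exact learning (Hegedűs, 1995) with online density estimation (Foster et al., 2021).

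**The Result Does Not Extend to POMDPs.** Suppose the context could change, and $\mathbb Iv_1=\mathbb Iv_2$ for disjointly supported beliefs. Start from $v_1$. Redraw the context from $v_1$ if it lies in the support of $v_1$ and the action is correct, and from $v_2$ otherwise. This hides a combination lock of length $H$, even with a fresh hint at every step. Any nontrivial kernel therefore permits exponential hardness in general partially observed MDPs.

## 4 Learning with Compressed Side Information

### 4.1 Warm Up: Hiding Bits in a Mixture

Draw a context from a prior $w$. Given the context $m$, draw a hint and $n$ independent signs with means $g_1(m),\dots,g_n(m)$. The signs are uniform and independent of the hint exactly when
$$\mathbb I(wg_T)=0\quad\text{for all nonempty }T\subseteq[n].\tag{1}$$
How large can $n$ be if some context of positive weight biases all $n$ signs? A robust version of this number will control the exponent of our learner.

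For every hint we have $n<M$. Indeed, any $M$ sign patterns are linearly dependent in $\mathbb F_2^M$ modulo the all-ones vector. So if $n\ge M$, some nonempty $T$ has $g_T\ge0$ or $g_T\le0$, and
$$\|wg_{[n]}\|_1\le\|wg_T\|_1=\|\mathbb I(wg_T)\|_1.\tag{2}$$

### 4.2 What's Wrong with Rank?

Linear independence of columns cannot improve this bound to $\tilde O(M/k)$. Let $w$ be uniform and $n=M/2$. Choose distinct real zeros $z_1,\dots,z_n$ of $\sum_{m=1}^M1/(m-z)$, and let $g_t(m)\propto1/(m-z_t)$. By partial fractions, every $g_T$ lies in the span of $g_1,\dots,g_n$. This span is orthogonal to the all-ones vector, so it is the kernel of some emission matrix, which then satisfies (1).

A nonzero vector in this kernel has fewer than $n$ zeros. Thus any $M/2$ columns of the matrix are independent, and yet $M/2$ bits are hidden. Assumption 1 excludes the example because the kernel contains vectors that are *nearly* sparse.

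### 4.3 Hardness for Small Alphabets

**Theorem 4.1.** Let $\mathbb I$ be any emission matrix of rank at most $r<M$. Let $n=\lceil M/r\rceil$, $A\ge2$ and $\epsilon\le1/(12n)$. There is a class of $A^{n-1}$ models with emission matrix $\mathbb I$, horizon $n$ and $O(n)$ states, on which finding an $\epsilon$-optimal policy with probability $3/4$ requires
$$K\ge\frac{A^{\,n-1}}{216\,n\,\epsilon^2}$$
episodes.

### 4.4 Blind Tests with Few Segments Suffice

To each mixture $Q$ of models, Appendix B.4 assigns a list $\mathcal T(Q)$ of $\Xi^{O(d)}$ blind policies. Define
$${\rm err}_Q(\theta)=\max_{\psi\in\mathcal T(Q)}\|\mathbb P_\theta^\psi-Q^\psi\|_1 .$$

**Algorithm 1 (Testing the Posterior Mixture).**

1. Let $\nu_1$ be uniform on $\Theta$.
2. For $i=1,\dots,K$: set $Q_i=\sum_\theta\nu_i(\theta)\mathbb P_\theta$, run a uniformly random $\psi_i\in\mathcal T(Q_i)$, and obtain $\nu_{i+1}$ by Bayes' rule.
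3. Draw $i$ uniformly from $[K]$ and return $\hat\theta\in\arg\min_{\theta\in\Theta}{\rm err}_{Q_i}(\theta)$.

**Theorem 4.2.** If every model in $\Theta$ satisfies Assumption 1, then
$$\mathbb E\Big[\max_{\pi\in\Pi}\|\mathbb P^\pi_{\hat\theta}-\mathbb P^\pi_{\theta^*}\|_1\Big]\le\frac{\Xi^{O(d)}}{\alpha}\sqrt{\frac{\log|\Theta|}{K}} .$$

Values differ by at most $H$ times this distance. By Markov's inequality, the optimal policy of $\hat\theta$ is $\epsilon$-optimal with probability $3/4$ after
$$K=\frac{(2MSAH)^{O(d)}\log|\Theta|}{\alpha^2\epsilon^2}$$
episodes. Exploring and then committing gives expected regret $\Xi^{O(d)}(\log|\Theta|/\alpha^2)^{1/3}K^{2/3}$. Neither bound depends directly on $|\mathcal I|$ or $|\mathcal O|$.

**Corollary 4.3.** Let $k\le M/2$. Give each context a random set of $O(\log(eM/k))$ symbols from an alphabet of size $O(k\log(eM/k))$, and let it emit one of them uniformly. For suitable constants, this hint is $(k,\frac14,\frac1{10})$-revealing with probability at least $0.9$. Consequently:

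1. The exponent in Theorem 4.2 is optimal up to a power of $\log(eM/k)$ for these $\gamma$ and $\alpha$.
2. For every fixed $\beta>0$ and all large $M$, a random hint with at most $\beta M$ symbols gives polynomial sample complexity for all dynamics simultaneously. No family of hints with $o(M)$ symbols does so.

Replacing the symbol by a uniform one with probability $1/2$ only halves $\alpha$. The guarantee therefore also covers hints that never rule out any context.

## 5 Analysis

### 5.1 Upper Bound

The main step answers the question of Section 4.1.

**Lemma 5.1 (Few Hidden Bits).** Let $\mathbb I$ satisfy Assumption 1. Let $w\in\mathbb R_{\ge0}^M$, $g_1,\dots,g_d\in[-1,1]^M$ and $\eta=\max_{T\ne\emptyset}\|\mathbb I(wg_T)\|_1$. Then every context $m$ satisfies
$$w_m\prod_{t=1}^d|g_t(m)|\le \frac{M^d\eta}{\alpha}.$$

To prove it, we build a multilinear polynomial in the $g_t$ whose negative part is nearly $k$-sparse, so that the hint must detect it. We first find linear forms on disjoint sets of variables that nearly agree outside an exceptional set of contexts. Multiplying them in pairs imitates a square. We then use the remaining freedom to concentrate the exceptional part of the product on $k$ contexts.

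**Lemma 5.2 (Certificates).** For every mixture $Q$ and all $\theta,\theta'$ satisfying Assumption 1,
$$\max_{\pi\in\Pi}\|\mathbb P_\theta^\pi-\mathbb P_{\theta'}^\pi\|_1\le\frac{\Xi^{O(d)}}{\alpha}\big({\rm err}_Q(\theta)+{\rm err}_Q(\theta')\big).$$

Here we rewrite a trajectory in terms of tested segments and corrections that nearly vanish under $Q$. Each correction acts as a hidden bit, so Lemma 5.1 truncates the expansion after $d$ corrections. Both lemmas are proved in Appendix B.

*Proof of Theorem 4.2.* The product of the predictive likelihoods is at least $1/|\Theta|$ times the likelihood under $\theta^*$. Taking logarithms and expectations gives $\sum_i\mathbb E\,{\rm KL}(\mathbb P_{\theta^*}^{\psi_i}\|Q_i^{\psi_i})\le\log|\Theta|$. Since $\psi_i$ is uniform on a list of size $\Xi^{O(d)}$, Pinsker's inequality gives
$$\sum_{i=1}^K\mathbb E\,{\rm err}_{Q_i}(\theta^*)^2\le\Xi^{O(d)}\log|\Theta|.$$
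At the selected index, ${\rm err}_{Q_i}(\hat\theta)\le{\rm err}_{Q_i}(\theta^*)$. Lemma 5.2 and Jensen's inequality finish the proof. $\square$

### 5.2 Lower Bound

**Neutralizing the Hint.** Tverberg's theorem (1966) states that any $(n-1)r+1$ or more points in $\mathbb R^{r-1}$ can be partitioned into $n$ groups whose convex hulls share a point. Apply it to the columns of $\mathbb I$, which lie in an affine space of dimension at most $r-1$. Give each group prior mass $1/n$, divided according to the convex combination that produces the common point. The hint is now independent of the group. All contexts in a group will share their dynamics.

**Hard Instances.** We use the lock of Kwon et al. (2021). There is a chain of $n$ states, an absorbing state with zero reward, and a secret sequence $a^*_{1:n-1}$. At step $t<n$, action $a_t^*$ sends group $t+1$ to the absorbing state, and any other action sends groups $1,\dots,t$ there. All remaining groups advance. The only reward comes at the end of the chain. It is ${\rm Ber}(\frac12+\delta)$ for group 1 and ${\rm Ber}(\frac12)$ otherwise, where $\delta=3n\epsilon$. Appendix C completes the proof.

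## 6 Conclusion

Full rank is not the threshold at which side information makes an LMDP learnable. A random hint with $r$ symbols divides the exponent by about $r$, and no hint with $r$ symbols does substantially better.

Our guarantees are statistical and asymptotic. The algorithm is not computationally efficient, and we have not optimized the constants or the power of $L$. At $k=M$, our dependence on $M,S,A,H$ is much worse than that of Kwon et al. (2023). Determining the correct logarithmic factor remains open.

## Appendix A: Auxiliary Lemmas

**Lemma A.1.** Under Assumption 1, if ${\rm tail}_k(x^-)\le\frac\gamma3\|x\|_1$, then $\|\mathbb Ix\|_1\ge\frac\alpha3\|x\|_1$.

*Proof.* Normalize $\|x\|_1=1$ and put $s=\sum_mx_m$. Since $\|\mathbb Ix\|_1\ge|s|$, we may assume $|s|\le\alpha/3$. Write $x=\frac12(v^+-v^-)+\frac s2(v^++v^-)$ with disjointly supported beliefs $v^\pm$. As $\|x^-\|_1\ge1/3$, we have ${\rm tail}_k(v^-)\le\gamma$. Hence $\|\mathbb Ix\|_1\ge\alpha-|s|$. $\square$

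**Lemma A.2.** A matrix $X$ of rank at most $M$ satisfies
$$\sum_{i,j}|X_{ij}|\le M\max_{s_i,t_j\in[-1,1]}\sum_{i,j}s_it_jX_{ij}.$$

*Proof.* Take an Auerbach basis of the row space in the $\ell_1$ norm. Extend its coordinate functionals to vectors $t^{(l)}$ with $\|t^{(l)}\|_\infty\le1$. Each row satisfies $\|X_i\|_1\le\sum_l|\langle X_i,t^{(l)}\rangle|$. Sum over $i$. $\square$

## Appendix B: Proof of Upper Bounds

If $d=M$, Lemma 5.1 follows from (2). In B.1–B.3 we therefore assume $d<M$, which implies $M\ge k>L^{31}$. Numerical inequalities use $L\ge L_0$ and $M/(k\gamma)\le2^L$. Set
$$J=2L^4,\qquad k'=k/L^{21},\qquad\bar c=\lceil M/k'\rceil,\qquad\Lambda=M^{19},\qquad\Gamma=\Lambda^{\bar c+1}.$$

### B.1 Concentrating a Product

**Lemma B.1.** Let $E\subseteq[M]$ and let $N\ge\max\{1,L^5|E|/k\}$ be an integer. Let $v_a(m)\in\mathbb R^N$ for $a\in[J]$ and $m\in E$, and let $\mathcal Y\subset\mathbb R^N$ have at most $M$ elements. There are $\xi_1,\dots,\xi_{J/2}\in\mathbb R^N$ with $\max_i\|\xi_i\|_\infty=1$ such that:

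1. The vector $x\in\mathbb R^E$ given by $x_m=\prod_{a=1}^J\langle v_a(m),\xi_{\lceil a/2\rceil}\rangle$ has ${\rm tail}_k(x)\le\frac\gamma6\|x\|_1$.
2. $|\langle Y,\xi_i\rangle|\le M^6|\langle Y,\xi_{i'}\rangle|$ for all $Y\in\mathcal Y$ and all $i,i'$.

*Proof.* Put $n=|E|$ and $q=1/L$. If $n<N$, take all $\xi_i$ equal and orthogonal to every $v_1(m)$. So assume $n\ge N$. Both conclusions are closed conditions, invariant under a common rescaling of the $\xi_i$. By perturbation and compactness, we may assume that any $N$ of the vectors $v_a(m)$ are linearly independent.

*Step 1: choosing a covariance.* Draw the $\xi_i$ independently from $\mathcal N(0,\Sigma)$, where $\det\Sigma=1$, and put $y_m=|x_m|^q$. Then
$$\mu_m:=(\mathbb Ey_m^2)^{1/2}=\kappa_m(\Sigma)\prod_a\big(v_a(m)^\top\Sigma v_a(m)\big)^{q/2}.$$
The factor $\kappa_m(\Sigma)$ is a positive continuous function of $J/2$ correlations in $[-1,1]$. Thus $\kappa(\Sigma)$ lies in a fixed compact box $\mathcal K\subset(0,\infty)^E$.

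For fixed $\kappa\in\mathcal K$, minimize $\sum_m\kappa_m\prod_a(v_a(m)^\top\Sigma v_a(m))^{q/2}$ over positive definite $\Sigma$ of determinant one. For every unit vector $z$, some $m$ has $\langle v_a(m),z\rangle\ne0$ for all $a$, because $n\ge N$. Taking $z$ to be a top eigenvector of $\Sigma$ and using compactness, the objective is at least a positive constant times $\|\Sigma\|^{qJ/2}$. Hence minimizers exist and lie in a compact set independent of $\kappa$.

The minimizer is unique. Two distinct candidates are joined by a path $\Sigma_t=\Sigma^{1/2}e^{tD}\Sigma^{1/2}$ with $D\ne0$ symmetric and traceless. The function $t\mapsto\log v^\top\Sigma_tv$ is convex, and strictly so unless $\Sigma^{1/2}v$ is an eigenvector of $D$. By general position, this exception applies to at most $N$ of our $Jn>N$ vectors. So the objective is strictly convex along the path.

The minimizer $\Sigma(\kappa)$ is therefore continuous in $\kappa$. By Brouwer's theorem, $\kappa\mapsto\kappa(\Sigma(\kappa))$ has a fixed point. Use the corresponding covariance, and rescale $y$ so that $\sum_m\mu_m=1$. With $\hat v=\Sigma^{1/2}v/\|\Sigma^{1/2}v\|_2$, first-order optimality gives
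$$\sum_{a=1}^J\mathbb E_{m\sim\mu}\,\hat v_a(m)\hat v_a(m)^\top=\frac JN\,I.\tag{3}$$

*Step 2: second moments.* For $m,m'\in E$, define
$$s_i=\sum_{a,a'\in\{2i-1,2i\}}\langle\hat v_a(m),\hat v_{a'}(m')\rangle^2 .$$
Let $C_i$ be the sum of the terms $a=2i-1,2i$ in (3). It has trace 2 and norm at most $J/N$. For independent $m,m'\sim\mu$, we get $\mathbb Es_i={\rm tr}\,C_i^2\le2J/N$. By Markov's inequality, at least $J/4$ indices have $s_i\le1$, except with probability $4J/N\le8k/(Ln)$.

Fix $m,m'$ and an index with $s_i\le1$. Let $X=\log|Z_1|+\log|Z_2|$, where $Z_1,Z_2$ are the two standardized factors of $x_m$ involving $\xi_i$. Define $X'$ likewise for $m'$. The function $\log|\cdot|$ is even. Its Hermite expansion shows that standard Gaussians with correlation $\varrho$ satisfy
$$0\le{\rm Cov}(\log|Z|,\log|Z'|)\le\varrho^2\,{\rm Var}(\log|Z|)=\varrho^2\pi^2/8.$$
Thus ${\rm Var}(X-X')\ge(4-2s_i)\pi^2/8\ge\pi^2/4$. Expanding cumulants,
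$$\log\frac{\mathbb Ee^{q(X+X')}}{(\mathbb Ee^{2qX}\,\mathbb Ee^{2qX'})^{1/2}}=-\frac{q^2}{2}{\rm Var}(X-X')+O(q^3)\le-q^2 .$$
The remainder is uniform in the correlations, by Hölder's inequality and the exponential moments of $\log|Z|$. For every other index, the ratio is at most 1 by Cauchy–Schwarz. Independence across $i$ now gives
$$\mathbb E\|y\|_1^2\le\frac{8k}{Ln}+e^{-L^2/2}\le\frac{9k}{Ln},\qquad\mathbb E\|y\|_2^2=\sum_m\mu_m^2\ge\frac1n .$$

*Step 3: selecting an outcome.* Let $\mathcal E$ be the event that, for every nonzero $Y\in\mathcal Y$ and every $i$, the standardized variable $\langle Y,\xi_i\rangle$ has magnitude in $[M^{-5},M]$. This event implies conclusion 2.

Each of its at most $M^2$ conditions fails with probability at most $2M^{-5}$ and involves a single $\xi_i$. The factor $F$ of $y_m$ involving $\xi_i$ has $\mathbb EF^4\le2(\mathbb EF^2)^2$, since $q$ is small. By Cauchy–Schwarz, each failure event carries at most a $2M^{-5/2}$ fraction of $\mathbb Ey_m^2$. Hence $\mathbb E[\|y\|_2^2\mathbf 1_{\mathcal E}]\ge1/(2n)$, and some outcome in $\mathcal E$ satisfies
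$$\|y\|_2^2>11\|y\|_1^2/k.\tag{4}$$

Suppose conclusion 1 fails for this outcome. Sort the entries by decreasing magnitude. Then $|x_{(k)}|\ge\gamma\|x\|_1/(6M)$, so for $i\le k$,
$$|x_{(i)}|\le\|x\|_1/i\le6\cdot2^L(k/i)|x_{(k)}|,\qquad\text{and hence}\qquad y_{(i)}^2\le5\sqrt{k/i}\;y_{(k)}^2 .$$
Since $y_{(k)}\le\|y\|_1/k$, we obtain $\|y\|_2^2\le10ky_{(k)}^2+y_{(k)}\|y\|_1\le11\|y\|_1^2/k$. This contradicts (4). $\square$

### B.2 Finding Forms That Agree

**Lemma B.2.** Let $G\in\mathbb R^{M\times d}$ have rows $G_m$. Suppose some row $m_0$ has fewer than $J$ entries of magnitude at most $\Gamma$. Then there are

- a set $E\subseteq[M]$ and an integer $N\ge\max\{1,L^5|E|/k\}$,
- matrices $W_1,\dots,W_J\in[-M,M]^{d\times N}$ with pairwise disjoint sets of nonzero rows,
- vectors $Y_m\in\mathbb R^N$ for $m\notin E$, among which are $\Lambda\mathbf e_1,\dots,\Lambda\mathbf e_N$,

such that $\|G_mW_a-Y_m\|_\infty\le M$ for all $m\notin E$ and $a\in[J]$.

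*Proof.* Discard the columns with $|G_{m_0t}|\le\Gamma$. Distances below are Euclidean. For a set $I$ of columns, define its *cost* $c(I)$ as the least integer $c\ge0$ for which some $E\subseteq[M]$ and subspace $F\subseteq\mathbb R^I$ satisfy
$$\dim F+|E|/k'\le c,\qquad{\rm dist}(G_{m,I},F)\le\Lambda^{\bar c-c}\quad\text{for all }m\notin E.\tag{5}$$
The cost is monotone in $I$ and at most $\bar c$.

A *block* is an inclusion-minimal set $I$ with $|I|\ge4J\max\{c(I),1\}$. Every set of $4J\bar c$ columns contains a block. For each block, fix $(E,F)$ attaining $c=c(I)$, and put $\lambda=\Lambda^{\bar c-c}\ge1$.

**Case (1): some block has $c\le L^{16}$ or $|E|\le k'c/2$.** If $c\le L^{16}$, first remove $m_0$ from $E$ and enlarge $F$ to contain $G_{m_0,I}$.

View the coordinates in $I$ as functionals on $F$. Successively remove sets $B_1,\dots,B_J$, each a maximum-volume basis of the remaining functionals. Let $I_0$ be what is left. It is nonempty because $\dim F\le c+1$. By Cramer's rule, each functional in $I_0$ is a combination of $B_a$ with coefficients in $[-1,1]$. So every $\ell\in\mathbb R^{I_0}$ has copies $\ell^a\in\mathbb R^{B_a}$ with
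$$\ell^a-\ell\perp F,\qquad\|\ell^a\|_\infty\le\|\ell\|_1 .$$

We next find $N\ge\max\{1,L^5|E|/k\}$ contexts $u_i\notin E$ and vectors $\ell_i\in\mathbb R^{I_0}$ with
$$G_{u_i}\ell_{i'}=\Lambda\mathbf 1\{i=i'\},\qquad\|\ell_i\|_2\le1/\lambda.\tag{6}$$
If $c\le L^{16}$, then $|E|\le k/L^5$. Take $N=1$, $u_1=m_0$ and $\ell_1=\Lambda\mathbf e_t/G_{m_0t}$ for any $t\in I_0$.

Otherwise take $N=\lfloor c/4\rfloor$, which is at least $L^5|E|/k$. Suppose all rows $G_{m,I_0}$ with $m\notin E$ were within $\Lambda\lambda$ of one subspace of dimension less than $N$. Then (5) would give $c(I_0)\le3c/4$, while $|I_0|\ge3Jc$. This contradicts the minimality of $I$. Choose $N$ of these rows with maximum volume. Each is the row farthest from the span of the other $N-1$, so this distance exceeds $\Lambda\lambda$. Their dual basis, multiplied by $\Lambda$, satisfies (6).

Let $W_a$ have columns $\ell_i^a$, and set $Y_m=(G_m\ell_i)_i$. The entries of $W_a$ have magnitude at most $\sqrt d$. For $m\notin E$,
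$$|G_m(\ell_i^a-\ell_i)|\le\lambda\|\ell_i^a-\ell_i\|_2\le\lambda\sqrt d\,\|\ell_i\|_1\le d\le M .$$

**Case (2): every block has $c>L^{16}$ and $|E|>k'c/2$.** By minimality, every block has exactly $4Jc$ columns. Greedily choose disjoint blocks $I_b$ covering at least $d-J-4J\bar c\ge d/2$ columns. Then
$$V:=\sum_b|E_b|\ge\frac{k'd}{16J}\ge2L^5M .$$
Let $h_m^b$ be the projection of $G_{m,I_b}/\lambda_b$ onto $F_b^\perp$. We have $\|h_m^b\|_2\le1$ for $m\notin E_b$. Moreover, every subspace $F'\subseteq F_b^\perp$ satisfies
$$\#\{m\in E_b:{\rm dist}(h_m^b,F')\le\Lambda\}<k'(\dim F'+1).\tag{7}$$
Otherwise, adding $F'$ to $F_b$ and removing these contexts from $E_b$ would lower the cost.

*Coloring the blocks.* The multiplicity of a context is the number of sets $E_b$ containing it, and is at most $d\le2^{2L}$. Contexts of multiplicity at least $L^5$ contribute at least $V/2$ to $V$. Split them into at most $2L$ dyadic classes. Some class $U$, with multiplicities in $[\beta,2\beta)$ and $\beta\ge L^5$, satisfies $V\le8L\beta|U|$.

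Independently give each block at most one color, choosing each color in $[J]$ with probability $L/(2\beta)$. Let $U'\subseteq U$ consist of the contexts that lie in a set $E_b$ of every color. Let $V'$ be the sum of $|E_b|$ over colored blocks.

A context of $U$ lies outside $U'$ with probability at most $Je^{-L/2}\le1/10$. Also $\mathbb EV'\le8L^6|U|$. By Markov's inequality, some coloring has $|U'|\ge|U|/2$ and $V'\le16L^6|U|$. Fix it, so that $0<V'\le L^7|U'|$.

*Sampling contexts.* Put each context of $U'$ into a set $X$ independently with probability $q=L^{13}/k\le1/2$. Call $m\in U'$ *spoiled* if, for some colored block $b$ with $m\in E_b$, the vector $h_m^b$ is within $\Lambda$ of
$${\rm span}\{h_u^b:u\in X\cap E_b,\ u\ne m\}.$$
This event is independent of whether $m\in X$. Count the spoiled contexts outside $X$ using (7) and $k'<2|E_b|/L^{16}$:
$$(1-q)\sum_{m\in U'}\Pr(m\text{ spoiled})\le\sum_{b\text{ colored}}k'(q|E_b|+1)\le2L^{-8}V'\le\frac{2|U'|}{L}.$$
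The expected number of unspoiled members of $X$ is therefore at least $q|U'|/2\ge L^5V'/k$. Fix an outcome with $N\ge L^5V'/k$ unspoiled members $u_1,\dots,u_N$.

For each color $a$ and each $i$, choose a block $b$ of color $a$ with $u_i\in E_b$. Since $u_i$ is unspoiled, some $z\in F_b^\perp$ with $\|z\|_2\le1$ has $\langle h_{u_i}^b,z\rangle=\Lambda$ and is orthogonal to $h_u^b$ for every other $u\in X\cap E_b$. Let column $i$ of $W_a$ be $z/\lambda_b$, so that $(G_mW_a)_i=\langle h_m^b,z\rangle$.

Let $E$ be the union of the colored sets $E_b$, with $u_1,\dots,u_N$ removed. Then $|E|\le V'$. Set $Y_{u_i}=\Lambda\mathbf e_i$, and $Y_m=0$ for all other $m\notin E$. This gives $\|G_mW_a-Y_m\|_\infty\le1$ for all $m\notin E$. $\square$

### B.3 Proof of Lemma 5.1

We have $\Gamma^J\le M^d$. If the lemma fails at $m_0$, there is thus some $\eta_0>\eta/\alpha$ with $w_{m_0}\prod_t|g_t(m_0)|>\Gamma^J\eta_0$. Define
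$$G_{mt}=(w_m/\eta_0)^{1/J}g_t(m).$$
The product of any $J$ entries of row $m_0$ exceeds $\Gamma^J$ in magnitude, so Lemma B.2 applies. Its conclusion forces $N\le M$. Apply Lemma B.1 with $v_a(m)=G_mW_a$ and $\mathcal Y=\{Y_m:m\notin E\}$. Put
$$\ell_a=W_a\xi_{\lceil a/2\rceil},\qquad x=\prod_{a=1}^JG\ell_a\in\mathbb R^M .$$

*The hint barely sees $x$.* The $\ell_a$ have disjoint supports and $\|\ell_a\|_1\le M^3$. Expanding $x$ in the vectors $wg_T/\eta_0$ gives
$$\|\mathbb Ix\|_1\le\alpha M^{3J}.\tag{8}$$

*The vector $x$ is large.* For $m\notin E$, factors $2i-1$ and $2i$ of $x_m$ are both within $M^2$ of $\langle Y_m,\xi_i\rangle$. Some coordinate $j$ of some $\xi_i$ has magnitude 1. By conclusion 2 of Lemma B.1, this coordinate has magnitude at least $M^{-6}$ in every $\xi_i$. The context with $Y_m=\Lambda\mathbf e_j$ then gives
$$\|x\|_1\ge(\Lambda M^{-6}-M^2)^J\ge M^{12J}.$$

*Its negative part is nearly sparse.* Suppose $m\notin E$ and $x_m<0$. Some pair of factors has opposite signs, so $|\langle Y_m,\xi_i\rangle|\le M^2$ for some $i$. Conclusion 2 then bounds every factor by $M^9$. These entries have total mass at most $M^{9J+1}\le\frac\gamma6\|x\|_1$. Together with conclusion 1 on $E$, this yields ${\rm tail}_k(x^-)\le\frac\gamma3\|x\|_1$.

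Lemma A.1 now gives $\|\mathbb Ix\|_1\ge\alpha M^{12J}/3$, which contradicts (8). $\square$

### B.4 Construction of the Tests and Proof of Lemma 5.2

A *node* is a pair of a time and a state. A *segment* from $u$ to $v$ is a piece of trajectory between these nodes, with a single empty segment when $u=v$. A *probe* is a formal combination $e=\sum_\sigma e(\sigma)\sigma$ of segments from $u$ to $v$. Products of probes denote concatenation. We define $e^\theta\in\mathbb R^M$ by $e^\theta(m)=\sum_\sigma e(\sigma)\mathbb T_m(\sigma)$, where $\mathbb T_m(\sigma)$ is the product of the transition probabilities along $\sigma$.

A probe is *admissible* if $|e(\sigma)|\le\psi(\sigma)$ for all $\sigma$, for some policy $\psi$ that starts at $u$ and sees only the segment. We identify such a policy with the probe $\sum_\sigma\psi(\sigma)\sigma$. A *frame* for $(u,v)$ is a function of the hint, the prefix and the suffix with $|f(\iota,\sigma^-,\sigma^+)|\le\psi^-(\sigma^-)\psi^+(\sigma^+)$ for some policies $\psi^\pm$ of the same kind. Admissible probes and frames form compact sets. Define
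$$Q(e,f)=\sum_{\iota,\sigma^-,\sigma,\sigma^+}e(\sigma)f(\iota,\sigma^-,\sigma^+)\,Q(\iota,\sigma^-\sigma\sigma^+).$$
The analogous form $\mathbb P_\theta(e,f)$ depends on $e$ only through $e^\theta$, so it has rank at most $M$.

To *test* $(e,f)$ is to put into $\mathcal T(Q)$ the blind policy that runs $\psi^-,\psi,\psi^+$ in turn, acting arbitrarily if a node is missed. Write $\varepsilon={\rm err}_Q(\theta)$. Every tested pair satisfies $|Q(e,f)-\mathbb P_\theta(e,f)|\le\varepsilon$. All tests below depend only on $Q$ and $d$.

**Step 1: Bases.** Fix a node $u$ and a later node $v$. Let $n\le M$ be maximal such that some $n\times n$ matrix $[Q(e_i,f_j)]$, formed from admissible probes and frames, is nonsingular. We allow $n=0$. Choose such a matrix with largest absolute determinant $\Delta$, and let $\psi_i^{uv}$ be a policy dominating $e_i$.

Define the linear map $\Phi e=\sum_ic_i(e)e_i$ by requiring $Q(\Phi e,f_j)=Q(e,f_j)$ for all $j$. By Cramer's rule, $|c_i(e)|\le1$ for admissible $e$. For $u=v$, let $e_1$ be the empty segment and $\Phi$ the identity.

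Let an admissible $e_0$ and a frame $f_0$ maximize $\zeta=|Q(e_0-\Phi e_0,f_0)|$. Test all pairs $(e_i,f_j)$ with $0\le i,j\le n$. We claim that
$$\zeta\le(M+1)^2\varepsilon\le4M^2\varepsilon.\tag{9}$$
If $\zeta>0$, the enlarged matrix $X$ has determinant $\pm\zeta\Delta\ne0$, so $n=M$. Its cofactors have magnitude at most $\Delta$, so the entries of $X^{-1}$ have magnitude at most $1/\zeta$. The corresponding matrix $X'$ for $\mathbb P_\theta$ is singular. Hence $1\le\|X^{-1}(X-X')\|_{\infty\to\infty}\le(M+1)^2\varepsilon/\zeta$.

**Step 2: Corrections.** Write a nonempty segment as $\sigma=\sigma'z$, where $z$ is its last step. Define $D\sigma=(\Phi\sigma')z-\Phi\sigma$ and extend linearly. Then
$$De=(e-\Phi e)-\sum_{\sigma',z}e(\sigma'z)\,(\sigma'-\Phi\sigma')z.\tag{10}$$

Fix $u,v$, the starting node $v'$ of $z$, and the action $a$ of $z$. Choose a policy $\psi$ and a frame $f$ that maximize the entrywise $\ell_1$ norm of the matrix
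$$X_Q(\sigma',z)=\psi(\sigma')\,Q\big((\sigma'-\Phi\sigma')z,f\big).$$
Inside this frame, test each of $\psi,\psi_1^{uv'},\psi_2^{uv'},\dots$ followed by action $a$. Let $X_\theta$ be the same matrix for $\mathbb P_\theta$. Since $\sum_{\sigma'}\psi(\sigma')|c_i(\sigma')|\le1$, these tests give $\|X_Q-X_\theta\|_1\le(M+1)\varepsilon$.

Any sum $\sum s(\sigma')t(z)X_Q(\sigma',z)$ with $|s|,|t|\le1$ is at most $4M^2\varepsilon$ by (9), because $t(z)$ can be absorbed into a frame for $(u,v')$. Applying Lemma A.2 to $X_\theta$ gives
$$\|X_Q\|_1\le M(4M^2+2M)\varepsilon+2M\varepsilon\le8M^3\varepsilon.$$
Put $B=2MSA$. Summing over $v'$ and $a$ in (10), every admissible $e$ and every frame $f$ satisfy
$$|Q(De,f)|\le6M^2B\varepsilon.\tag{11}$$

**Step 3: Chains.** Let $\rho_{uv}$ be the uniform mixture of the policies $\psi_i^{uv}$ and the policies "$\psi_i^{uv'}$, then $a$", over all $i,v',a$. There are at most $B$ of them. If there are none, $\rho_{uv}$ is arbitrary. Since $|c_i|\le1$ on admissible probes, every admissible $e$ satisfies, coefficientwise,
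$$|\Phi e|\le B\rho_{uv},\qquad|De|\le B\rho_{uv}.\tag{12}$$

A *chain* is a sequence of nodes $u_0,\dots,u_n$ with increasing times, where $u_0$ is the initial node and $1\le n\le d$. For each chain, include the test that runs $\rho_l:=\rho_{u_{l-1}u_l}$ for $l=1,\dots,n$ and then acts uniformly. There are at most $(2SH)^d$ chains. This completes $\mathcal T(Q)$, which has size $\Xi^{O(d)}$.

**Step 4: Expansion.** Telescoping gives $\sigma=\Phi\sigma+\sum(D\sigma_1)\sigma_2$, summed over splittings $\sigma=\sigma_1\sigma_2$ with $\sigma_1$ nonempty. Applying this identity $d$ times to a full trajectory,
$$\tau=\sum_{n=0}^{d-1}\ \sum_{\tau=\sigma_1\cdots\sigma_n\sigma}(D\sigma_1)\cdots(D\sigma_n)\,\Phi\sigma\ +\sum_{\tau=\sigma_1\cdots\sigma_d\sigma}(D\sigma_1)\cdots(D\sigma_d)\,\sigma.\tag{13}$$
Here each $\sigma_l$ is nonempty and $\sigma$ may be empty. Extend $\mathbb P_\theta(\iota,\cdot)$ linearly, substitute (13) into
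$$\|\mathbb P_\theta^\pi-\mathbb P_{\theta'}^\pi\|_1=\sum_{\iota,\tau}\pi(\tau\mid\iota)\,|\mathbb P_\theta(\iota,\tau)-\mathbb P_{\theta'}(\iota,\tau)|,$$
and group the terms by their chain of cut points.

*Terms from the first sum.* Choosing signs in (12) shows that, for every policy $\psi$ and segment $\tilde\sigma$,
$$\sum_\sigma\psi(\sigma)\,|(D\sigma)(\tilde\sigma)|\le B\rho_{uv}(\tilde\sigma),$$
and likewise for $\Phi$. Given the hint and the earlier segments, $\pi$ acts on the next segment as such a policy $\psi$. Sum over the segments from last to first. Each group then contributes at most $B^d$ times the $\ell_1$ distance between the two models under the test of its chain. This is at most $B^d(\varepsilon+\varepsilon')$, where $\varepsilon'={\rm err}_Q(\theta')$. Each chain occurs in at most two groups.

*Terms from the second sum.* We bound these for each model separately. Fix a chain of length $d$. Let $\delta_l(m)$ be the maximum of $(De)^\theta(m)$ over admissible probes from $u_{l-1}$ to $u_l$. Summing from last to first within each context bounds the contribution of $\theta$ by
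$$\sum_mp_m\prod_{l=1}^d\delta_l(m).$$

Fix $m_0$, and choose probes $e^{(l)}$ attaining $\delta_l(m_0)$. With $0/0=0$, set
$$w=p\prod_{l=1}^d\rho_l^\theta,\qquad g_l=\frac{(De^{(l)})^\theta}{B\rho_l^\theta}.$$
By (12), $g_l\in[-1,1]^M$. For nonempty $T$ and any $l\in T$, we have
$$\|\mathbb I(wg_T)\|_1=\mathbb P_\theta(De^{(l)}/B,f).$$
Here $f$ is the product of a sign depending on $\iota$, the probes $De^{(j)}/B$ for $j\in T\setminus\{l\}$, the probes $\rho_j$ for $j\notin T$, and the uniform continuation.

By (12), $f$ is a frame, and the whole product is dominated by the test of the chain. Replacing $\mathbb P_\theta$ by $Q$ therefore costs at most $\varepsilon$, and (11) gives $\|\mathbb I(wg_T)\|_1\le7M^2\varepsilon$. By Lemma 5.1,
$$p_{m_0}\prod_l\delta_l(m_0)=B^dw_{m_0}\prod_l|g_l(m_0)|\le7M^2(BM)^d\varepsilon/\alpha .$$

Summing over contexts, chains and both models,
$$\|\mathbb P_\theta^\pi-\mathbb P_{\theta'}^\pi\|_1\le\frac{9M^3(2SHBM)^d}{\alpha}(\varepsilon+\varepsilon').\qquad\square$$

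### B.5 Proof of Corollary 4.3

We use two facts about expanders (Berinde et al., 2008; Foucart and Rauhut, 2013, Chapter 13).

First, take a random bipartite graph with $M$ left vertices, left degree $D=O(\log(eM/k))$ and $O(k\log(eM/k))$ right vertices. For suitable constants, with probability at least $0.9$, every set $U$ of at most $2k$ left vertices has at least $0.9D|U|$ neighbors.

Second, the adjacency matrix of any graph with this property, divided by $D$, is a matrix $\mathbb I$ satisfying
$$\|x_U\|_1\le\tfrac13\|x_{U^c}\|_1+\tfrac53\|\mathbb Ix\|_1\qquad\text{for all }x\text{ and all }|U|\le k.$$

Apply this to $x=v_1-v_2$, with $v_1,v_2$ as in Assumption 1 and $\gamma=1/4$. Some $U$ has $\|x_U\|_1\ge3/4$ and $\|x_{U^c}\|_1\le5/4$. Hence $\|\mathbb Ix\|_1\ge1/5$, which gives $\alpha=1/10$.

Item 1 follows by applying Theorem 4.1 to this matrix. For item 2, take $k$ to be a sufficiently small constant multiple of $M$. The alphabet then has at most $\beta M$ symbols, and $d$ is bounded in terms of $\beta$ alone. If instead $r=o(M)$, the exponent in Theorem 4.1 is unbounded. $\square$

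## Appendix C: Lower Bound Proofs

*Proof of Theorem 4.1.* Use the instances of Section 5.2 and fix any action sequence. By induction, the groups that can be on the chain before step $t$ are $t+1,\dots,n$ and exactly one of $1,\dots,t$. Each step before the last removes exactly one group. The law of the hint and the states is therefore independent of the actions and of $a^*$.

The end of the chain is reached with probability $1/n$. The group that reaches it is group 1 exactly when the sequence is $a^*$. Since $\delta/n=3\epsilon$, an $\epsilon$-optimal policy must play $a^*$ with probability at least $2/3$, given that it reaches the end. No policy does so for two different sequences.

Let $\mathbb P_{a^*}$ be the law of the full interaction, and $\mathbb P_0$ its law when $\delta=0$. The events of success for different $a^*$ are disjoint, so their average probability under $\mathbb P_0$ is at most $1/2$. Success with probability $3/4$ on every instance thus forces the average of $d_{\rm TV}(\mathbb P_0,\mathbb P_{a^*})$ to be at least $1/4$. By Pinsker's and Jensen's inequalities, the average of ${\rm KL}(\mathbb P_0\|\mathbb P_{a^*})$ is at least $1/8$.

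Only episodes that reach the end with sequence $a^*$ contribute to this divergence. Each contributes $-\frac12\log(1-4\delta^2)\le3\delta^2$, because $\delta\le1/4$. Under $\mathbb P_0$, the expected numbers of such episodes sum to $K/n$ over all $a^*$. Hence
$$\frac18\le\frac{3\delta^2K}{nA^{n-1}}=\frac{27n\epsilon^2K}{A^{n-1}},$$
which is the claimed bound. $\square$
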